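# Order Barriers for Boundary Extrapolation in Explicit Semi-Lagrangian Schemes for Hamilton-Jacobi-Bellman Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stencil of a semi-Lagrangian scheme for a controlled diffusion has radius of order $\sqrt h$ on a mesh of width $h$, and oversteps a Dirichlet boundary. We ask whether the explicit scheme stays first order accurate when the missing values are extrapolated by a rule that does not depend on the equation, and prove two barriers at a flat boundary. The first concerns linear, translation invariant rules of fixed width, with mesh-independent weights of at most exponential growth. For constant coefficient diffusions with a mixed derivative, every such rule either has order at most $1/2$, or diverges for a smooth solution along a sequence of meshes, however small the time step. The second concerns the worst case over smooth solutions and bounded coefficients with no uniform modulus of continuity, as produced by feedback controls. There the order is at most $1/2$ for every linear rule that reads data to a depth of $\kappa<1$ stencil radii, and for every non-linear rule with $\kappa<1/3$. The linear threshold is sharp: for each $\kappa>1$, a two-point rule is of first order under the interior CFL condition.

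## 1 Introduction

This article is about boundary closures for semi-Lagrangian approximations of the Hamilton-Jacobi-Bellman (HJB) problem

$$u_t-\inf_{\alpha\in\mathcal A}\{L^\alpha[u]+f^\alpha\}=0\ \text{ in }(0,T]\times\Omega,\qquad u(0,\cdot)=g,\qquad u=\psi\ \text{ on }\partial\Omega. \tag{1.1}$$

Here $\Omega\subset\mathbb R^d$, the control set $\mathcal A$ is compact, and

$$L^\alpha[u]=\tfrac12\sum_{p=1}^P(\sigma^\alpha_p)^T D^2u\,\sigma_p^\alpha+b^\alpha\cdot Du .$$

Convergence proofs for (1.1) usually rest on monotonicity [1]. The linear interpolation semi-Lagrangian (LISL) schemes of [4, 7] achieve it for any diffusion matrix. Let $\mathcal I$ denote multilinear interpolation on the mesh $h\mathbb Z^d$. The explicit version of the scheme called Scheme 2 in [11] is

$$U^{n+1}(x)=U^n(x)+\Delta t\inf_{\alpha\in\mathcal A}\{L_h^\alpha[U^n](t_n,x)+f^\alpha(t_n,x)\}, \tag{1.2}$$

$$L_h^\alpha[U]=\sum_{p=1}^P\frac{\mathcal IU(x+\sqrt h\,\sigma_p^\alpha)-2U(x)+\mathcal IU(x-\sqrt h\,\sigma^\alpha_p)}{2h}+\frac{\mathcal IU(x+hb^\alpha)-U(x)}{h}.$$

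Throughout, $t_n=n\Delta t$, the ratio $T/\Delta t$ is an integer, and $\lambda=\Delta t/h$. On the whole space, (1.2) is monotone and has consistency error $\mathcal O(h)$ under the *interior CFL condition* $\lambda\le1/(P+1)$.

Near $\partial\Omega$ the stencil leaves the domain. Reisinger and Rotaetxe Arto [11] truncate it at the boundary. This preserves monotonicity, but restricts explicit time steps to $\mathcal O(h^{3/2})$, or to $\mathcal O(h^2)$ if both ends overstep. They also test two extrapolations. For their Problem A, constant extrapolation converges with order $1/2$, while linear extrapolation blows up even for $\Delta t=h^2$ [11, Tables 2.2 and 2.3]. This leaves open whether a better formula would give first order and make truncation unnecessary. We study the question for the following class.

**Definition 1.1.** An *extrapolation rule* assigns values to the nodes outside $\bar\Omega$, called ghost nodes, as a function of $\psi$ and of the interior values at the current time level. It is the same at all time levels, and does not depend on the coefficients or the control. Nodes on $\partial\Omega$ carry the values of $\psi$.

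For fixed stencils, local extrapolation can be very accurate. At an outflow boundary for transport equations, for instance, extrapolation of any order is stable for dissipative schemes [8, 6]. For wide stencils, the work closest to ours is that of Bonaventura, Calzola, Carlini and Ferretti [2], who extrapolate from an auxiliary layer of elements of size $\sim\sqrt{\Delta t}$. Extrapolation also appears in HJB computations in [3, 13]. Error bounds for the truncated scheme are proved in [10], and another semi-Lagrangian treatment of Dirichlet conditions is given in [5]. We know of no earlier lower bound that covers a class of extrapolation rules for these schemes.

Our first goal is to show that the two failures seen in [11] are the only possible outcomes for classical ghost-cell formulae. Theorem 2.1 treats linear, translation invariant rules of fixed width on a half-plane, with mesh-independent weights of at most exponential growth. The equation has constant coefficients and a mixed derivative. Bounded weights limit the order to $1/2$. Unbounded weights give growth faster than any $e^{C/h}$ along a sequence of meshes, for any choice of $\Delta t\le h$. In particular, every such rule that is exact for linear functions diverges.

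The second goal is to find how deep a rule has to look. Theorem 3.1 allows the rule to depend on $h$, and measures the worst error on a half-line over smooth solutions and coefficients with $|\sigma|,|b|\le1$. No bound is placed on the derivatives of the coefficients. If the rule reads data to depth $\kappa\sqrt h$, the best order among linear rules is at most $1/2$ for $\kappa<1$, and at least $1$ for $\kappa>1$. For $\kappa<1/3$ the barrier holds for all rules, so limiters and adaptive stencils cannot remove it.

The lower bounds are the new contribution. The first uses normal modes in the tradition of [9], together with a trace identity that recovers the weights from the boundary determinant. The non-linear part of the second uses pairs of problems that the rule cannot tell apart, a standard device in information-based complexity [12]. The rule that shows sharpness is a two-point version of the idea in [2].

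Section 2 treats rules of fixed width, and Section 3 rules of growing depth. Section 4 proves the matching upper bound, and Section 5 concludes.

## 2 Extrapolation of fixed width

### 2.1 Definition of the rules and the barrier

Let $\Omega=\mathbb R\times(0,\infty)$ and $\psi=0$, and consider

$$u_t=\tfrac12(\sigma_1\partial_1+\sigma_2\partial_2)^2u+\tfrac12\sigma_0^2\,\partial_1^2u,\qquad \sigma_1\ne0,\quad\sigma_2>0,\quad\sigma_0\ge0. \tag{2.1}$$

In this section the $\sigma_i$ are scalars, and (1.2) is used with the columns $(\sigma_1,\sigma_2)^T$ and $(\sigma_0,0)^T$. Every constant positive semi-definite diffusion matrix with a non-zero off-diagonal entry can be written in this way.

**Definition 2.1.** A rule has *fixed width* $R$ if it has the form

$$U_{i,-k}=\sum_{|l|\le R}\sum_{j=1}^Rw_{k,l,j}\,U_{i+l,j},\qquad i\in\mathbb Z,\ k\ge1,$$

with real weights independent of $h$, and $\|w_k\|:=\sum_{l,j}|w_{k,l,j}|\le C^k$ for some $C$. We put $W(k)=\max_{k'\le k}\|w_{k'}\|$.

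**Theorem 2.1.** *Fix an equation (2.1), a rule of fixed width, and any choice of time step $\Delta t=\Delta t(h)\le h$.*

*a) If $W$ is bounded, there is $c>0$ such that, for the solution $u=e^{-\sigma_2^2t/2}\sin x_2$ and all small $h$,*
$$\max_{n}\|U^n-u(t_n,\cdot)\|_\infty\ge c\sqrt h .$$

*b) If $W$ is unbounded, there are a solution $u$ with bounded derivatives of all orders and a sequence $h\to0$ along which*
$$h\log\|U^{T/\Delta t}\|_\infty\to\infty .$$

*The norms are taken over interior nodes. Case b) holds for every rule that is exact for the function $x_2$.*

Large weights make the norm of one time step large, but this does not by itself imply divergence. The boundary terms could be nearly nilpotent, or could have large negative eigenvalues that a smaller time step would absorb. Propositions 2.3 and 2.4 exclude these two possibilities.

### 2.2 The boundary determinant

Write $\sigma_2/\sqrt h=m+\gamma$ and $\sigma_1/\sqrt h=m_1+\gamma_1$, with $m,m_1\in\mathbb Z$ and $\gamma,\gamma_1\in[0,1)$. For $\theta\in\mathbb R$ define

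$$a(\theta)=e^{\mathrm im_1\theta}(1-\gamma_1+\gamma_1e^{\mathrm i\theta}),\qquad \hat w_j(k)=\sum_lw_{k,l,j}e^{\mathrm il\theta},\qquad \tilde w_j(k)=(1-\gamma)\hat w_j(k)+\gamma\hat w_j(k+1),$$

where $\hat w_j(k)=0$ for $k\le0$. For $v\in\ell^\infty(\mathbb N)$, extended by zero to $j\le0$, let

$$(S_\pm v)_j=(1-\gamma)v_{j\pm m}+\gamma v_{j\pm(m+1)},\qquad \Pi v=(v_1,\dots,v_R)^T .$$

Let $B:\mathbb C^R\to\ell^\infty$ have entries $B_{jj'}=\tilde w_{j'}(m-j)$, so that $\|B\|_\infty\le W(m)$. On the mode $U_{i,j}=e^{\mathrm i\theta i}v_j$, one time step acts as

$$v\mapsto v+\lambda(Q-1-\zeta)v,\qquad Q=\tfrac12\big(aS_++\bar aS_-+\bar aB\Pi\big), \tag{2.2}$$

where the number $\zeta\in[0,2]$ comes from the tangential column. For $|\xi|+|\eta|<1$ set

$$G(\xi,\eta)=\eta\,\Pi(I-\xi S_+-\eta S_-)^{-1}B,\qquad D(\xi,\eta;\theta)=\det(I-G)=1+\sum_{p\ge0,\,q\ge1}d_{pq}(\theta)\xi^p\eta^q .$$

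Each $d_{pq}$ is a trigonometric polynomial of degree at most $R^2$. It depends on $m$ and $\gamma$, but not on $m_1$ or $\gamma_1$.

**Proposition 2.2.**

*a) If $|z|>1$ and $D\big(\frac a{2z},\frac{\bar a}{2z};\theta\big)=0$, then $z$ is an eigenvalue of $Q$ on $\ell^\infty$.*

*b) For all $p,q$ we have $|d_{pq}|\le4^{p+q}(1+W(m))^R$.*

*c) Fix $L$ and let $m>R+L$. Up to terms of degree greater than $L$,*
$$G(\xi,\eta)=X(\tau)+\eta Y(\tau),\qquad\tau=\xi\eta. \tag{2.3}$$
*The coefficients of $X$ are independent of $m$ and bounded uniformly in $\gamma$ and $\theta$, and row $j$ of $X$ is $\mathcal O(\tau^{j+1})$. Consequently, for $p+q\le L$, we have $d_{pq}=0$ if $q<p$, and $|d_{pq}|\le C_L$ if $q=p$.*

*Proof.* a) Let $\xi=a/(2z)$, $\eta=\bar a/(2z)$ and $Gy=y\neq0$. Then $v=\eta(I-\xi S_+-\eta S_-)^{-1}By$ satisfies $\Pi v=y$ and $Qv=zv$.

b) For $|\xi|,|\eta|\le1/4$ we have $\|G\|_\infty\le W(m)$, hence $|D|\le(1+W(m))^R$. Apply Cauchy's estimate.

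c) By the Neumann series, the coefficient of $\xi^p\eta^q$ in $G_{jj'}$ is a sum over paths that start at $j$ and make $p$ steps up and $q$ steps down. A step has length $m$ and weight $1-\gamma$, or length $m+1$ and weight $\gamma$. All positions are positive except the last, which is some $-k\le-1$ and contributes the factor $\hat w_{j'}(k)$.

After $p'$ steps up and $q'$ steps down, the position is

$$j+(p'-q')m+l,\qquad -q'\le l\le p' . \tag{2.4}$$

For $p'+q'\le L$, this is positive if $p'>q'$ and negative if $p'<q'$. Hence $q=p$ or $q=p+1$, which gives (2.3). The paths with $q=p$, their weights and their end points do not depend on $m$. They satisfy $-k\ge j-p$, so that $k\le p$ and $p\ge j+1$. This proves the claims about $X$. Finally, all monomials of $\det(I-X-\eta Y)$ have $q\ge p$, and those with $q=p$ come from $\det(I-X)$. $\square$

We measure the size of the determinant by

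$$\rho(m,\gamma)=\max\Big\{1,\ \sup_{p,q,\theta}|d_{pq}(\theta)|^{1/(p+q)}\Big\},$$

which is finite by part b).

### 2.3 Recovery of the weights

The next result shows that large weights cannot cancel in $D$. Interpolation lets a path drift by one node in each pair of steps, so the columns $\hat w_1,\hat w_2,\dots$ meet the Dirichlet row one after another.

**Proposition 2.3.** *There is an integer $C_0$, depending only on the rule, such that for all large $k$*
$$\|w_k\|\le C_0\max\big\{\rho(m,\gamma)^{2R+1}:\ |m-k|\le C_0,\ \gamma\in\{\tfrac13,\tfrac23\}\big\}.$$

*Proof.* Fix $\gamma\in\{1/3,2/3\}$ and use (2.3) with $L=2R+1$. Write $[\tau^p]$ for the coefficient of $\tau^p$. For $0\le p\le R$, the coefficient of $\xi^p\eta^{p+1}$ in $-\log D$ is

$$\varphi_p(m)=[\tau^p]\operatorname{tr}\big((I-X)^{-1}Y\big).$$

It is also a fixed polynomial in the $d_{p'q'}$, homogeneous of degree $2p+1$ when $d_{p'q'}$ is given degree $p'+q'$. Therefore

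$$|\varphi_p(m)|\le C\rho(m,\gamma)^{2R+1}. \tag{2.5}$$

Separating the last step of each path gives

$$Y_{jj'}=\sum_iK_{ji}\,\tilde w_{j'}(m-i).$$

Here $[\tau^p]K_{ji}$ is the total weight of the paths from $j$ to $i$ with $p$ steps up, $p$ steps down and only positive positions. It is independent of $m$, and zero for $i\le0$. In particular,

$$\varphi_0(m)=\sum_{j=1}^R\tilde w_j(m-j).$$

Now consider all paths with $p$ steps up and $p$ steps down in which the steps down never outnumber the steps up. Let $\pi_p(l)$ be the total weight of those with displacement $l$. It vanishes for $|l|>p$, and $\pi_p(-p)\ge(\gamma(1-\gamma))^p>0$.

By (2.4), all these paths stay positive if they start at $j>p$. If they start at $j=p$, the only ones that fail to do so are those that end at $0$. Thus, with Kronecker's $\delta$,

$$[\tau^p]K_{ji}=\pi_p(i-j)-\pi_p(-p)\,\delta_{jp}\,\delta_{i0},\qquad j\ge p,\quad i\in\mathbb Z. \tag{2.6}$$

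Put $\tilde K=(I-X)^{-1}K=K+X(I-X)^{-1}K$. Since row $j$ of $X$ is $\mathcal O(\tau^{j+1})$, formula (2.6) also holds for $\tilde K$. For $j<p$, the numbers $[\tau^p]\tilde K_{ji}$ are bounded uniformly in $m$ and $\theta$, and vanish unless $1\le i\le2R$.

We insert this into $\varphi_p(m)=\sum_{j,i}[\tau^p]\tilde K_{ji}\,\tilde w_j(m-i)$. For $1\le p\le R$ we obtain

$$\pi_p(-p)\,\tilde w_p(m)=\sum_{|l|\le p}\pi_p(l)\varphi_0(m-l)-\varphi_p(m)+\sum_{j<p}\sum_{|i|\le2R}c_{pji}\,\tilde w_j(m-i),$$

with bounded coefficients $c_{pji}$. This system is triangular. By induction on $p$ and (2.5), each $|\tilde w_p(k)|$ is at most a constant times the maximum of $\rho(m,\gamma)^{2R+1}$ over $|m-k|\le2R^2$, uniformly in $\theta$.

Finally, $\hat w_p(k)=2\tilde w_p(k)|_{\gamma=1/3}-\tilde w_p(k)|_{\gamma=2/3}$, and the weights are the Fourier coefficients of $\hat w_p(k)$. $\square$

### 2.4 Location of the eigenvalues

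Because the diffusion is oblique, the phase of $a(\theta)$ turns rapidly with $\theta$. We use this to place an eigenvalue near the positive real axis.

**Proposition 2.4.** *Consider a sequence $h\to0$ along which $\rho=\rho(m,\gamma)\to\infty$ and $W(m)=\mathcal O(\rho^\nu)$ for some integer $\nu\ge1$. Then there is $c>0$ such that, along a subsequence and for suitable $\theta=\theta(h)$, the operator $Q$ has an eigenvalue $z$ with $\operatorname{Re}z\ge c\rho$.*

*Proof.* Let $L=\nu R$. By Proposition 2.2 b), the terms of degree greater than $L$ in $D(\xi/\rho,\eta/\rho;\theta)$ sum to $\mathcal O(1/\rho)$ for bounded $\xi,\eta$. The same bound gives $|d_{pq}|^{1/(p+q)}=\mathcal O(\rho^{L/(L+1)})$ uniformly for $p+q>L$. So the supremum defining $\rho$ is attained with $p+q\le L$.

The functions $d_{pq}/\rho^{p+q}$ are trigonometric polynomials of bounded degree and modulus at most one. Passing to a subsequence and using Proposition 2.2 c), we get

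$$D(\xi/\rho,\eta/\rho;\theta)\to1+\sum_{p<q,\ p+q\le L}d^\infty_{pq}(\theta)\xi^p\eta^q ,$$

uniformly for real $\theta$ and bounded $\xi,\eta$. Some $d^\infty_{pq}$ is not identically zero, and we fix $\theta_0\in(0,\pi)$ at which it does not vanish. Define

$$F(s,\omega)=1+\sum d^\infty_{pq}(\theta_0)\,s^{p+q}\omega^{q-p}.$$

We claim that $F(s_0,\omega_0)=0$ for some $s_0>0$ and $|\omega_0|=1$. Suppose not. Since $F(0,\cdot)=1$, the argument principle shows that $F(s,\cdot)$ has no zero in the closed unit disc for any $s\ge0$. It has degree at most $L$ and $F(s,0)=1$, so its coefficients are bounded by $2^L$. But one of these coefficients is a non-constant polynomial in $s$, a contradiction.

Along a further subsequence, $1-\gamma_1+\gamma_1e^{\mathrm i\theta_0}$ converges to a number of modulus $a_0\ge\cos(\theta_0/2)>0$. Since $|m_1|\to\infty$, we can choose $\theta$ within $2\pi/|m_1|$ of $\theta_0$ so that $\bar a(\theta)\to a_0\omega_0$. Then

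$$D\Big(\frac{as}{a_0\rho},\frac{\bar as}{a_0\rho};\theta\Big)\to F(s,\omega_0)$$

locally uniformly in $s\in\mathbb C$. The limit equals $1$ at $s=0$ and vanishes at $s_0$. By Hurwitz's theorem, the left-hand side has zeros $s\to s_0$. Proposition 2.2 a) gives the eigenvalues $z=a_0\rho/(2s)$. $\square$

### 2.5 Proof of Theorem 2.1

a) Let $E$ be the maximal error. The numerical solution does not depend on $i$. For $t_n\le 2h$ we have $U^n_{i,1}=\mathcal O(E+h)$, and every ghost value is $\mathcal O(E+h)$ because $W$ is bounded. At the inner end of the oblique stencil of the node $(i,1)$, the interpolant equals $\sigma_2\sqrt h+\mathcal O(E+h)$. Summing (1.2) at this node up to a time $t_n\in[h,2h]$ yields

$$\mathcal O(E+h)=U^n_{i,1}-U^0_{i,1}=\frac{t_n}{2h}\big(\sigma_2\sqrt h+\mathcal O(E+h)\big).$$

Hence $E\ge c\sqrt h$.

b) There are infinitely many $k^*$ with $W(k^*+C_0)\le W(k^*)^2$, since otherwise $W$ would grow doubly exponentially. For each of them choose $k\le k^*$ with $\|w_k\|=W(k^*)$. Then $k\to\infty$, and Proposition 2.3 provides $m\to\infty$ and $\gamma\in\{1/3,2/3\}$ with

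$$m\le k^*+C_0,\qquad W(k^*)\le C_0\rho(m,\gamma)^{2R+1}.$$

Thus $\rho\to\infty$ and $W(m)=\mathcal O(\rho^{4R+2})$. Proposition 2.4 applies to the meshes $h=\sigma_2^2/(m+\gamma)^2$, and gives eigenvalues with $\Lambda_h:=\operatorname{Re}z-2\to\infty$ along a subsequence. By (2.2), each time step multiplies the corresponding mode by a number of modulus at least

$$1+\lambda(\Lambda_h-1)\ge\Lambda_h^\lambda ,$$

where we used $\lambda\le1$. By time $T$, the mode has grown by a factor of at least $\Lambda_h^{T/h}$.

It remains to produce smooth data. Let $\mathcal X$ be the Fréchet space of real smooth functions on $\bar\Omega$ whose derivatives of all orders $\ge 0$ are bounded and vanish on $\partial\Omega$. The reflection $x\mapsto(x_1-2\sigma_1x_2/\sigma_2,\,-x_2)$ leaves (2.1) invariant. Odd extension and convolution with a Gaussian measure therefore give, for each $g\in\mathcal X$, a solution with bounded derivatives of all orders.

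Suppose the continuous linear maps $g\mapsto\Lambda_h^{-T/(2h)}U^{T/\Delta t}$ from $\mathcal X$ to $\ell^\infty$ were pointwise bounded along our sequence. By the Banach–Steinhaus theorem, they would be bounded by $C\|g\|_{C^q}$ for some $C$ and $q$. Normalise the mode to have maximum norm one. Its real and imaginary parts are the nodal values of functions in $\mathcal X$ with $C^q$ norm $\mathcal O(h^{-q})$, namely sums of bumps of radius $h/2$. We would get $\Lambda_h^{T/(2h)}=\mathcal O(h^{-q})$, which is false. So some $g\in\mathcal X$ has $\|U^{T/\Delta t}\|_\infty\ge\Lambda_h^{T/(2h)}$ along a subsequence.

Finally, exactness for $x_2$ means $\sum_{l,j}jw_{k,l,j}=-k$, which forces $\|w_k\|\ge k/R$. $\square$

**Example 2.1.** Constant extrapolation of the boundary value has $w=0$ and falls under case a). Linear extrapolation along the normal is $U_{i,-k}=-kU_{i,1}$. Here $W(m)=m$ and $d_{01}=m-1+\gamma$, so Proposition 2.4 applies to every sequence of meshes. For all small $h$, the spatial operator therefore has an eigenvalue with real part at least $ch^{-3/2}$.

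**Remark 2.1.** The linear extrapolation tested in [11] is taken along the semi-Lagrangian step. Rules that depend on the step lie outside Definition 1.1, so Theorem 2.1 is not a statement about that particular computation.

## 3 Extrapolation of growing depth

### 3.1 The worst-case error

We now let the rule depend on $h$ and $\Delta t$, and allow it to be non-linear or discontinuous. Let $\Omega=(0,\infty)$, $\psi=0$, $P=1$, $x_j=jh$ and $\lambda\le1/2$. A rule has *depth* $Rh$ if

$$U_{-k}=\Phi_k(U_1,\dots,U_R),\qquad k\ge1 .$$

Inserting a feedback control into (1.2) gives a scheme for a linear equation whose coefficients can jump from node to node. This suggests the following measure of accuracy.

**Definition 3.1.** The *worst-case error* $\mathcal E(h)$ of a rule is the supremum of $|U_j^n-u(x_j)|$ over $j\ge1$, $t_n\le T$ and all problems

$$u_t=\tfrac12\sigma(t,x)^2u_{xx}+b(t,x)u_x+f(t,x)$$

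of the following kind. The coefficients $\sigma,b$ are smooth with $|\sigma|,|b|\le1$, with no bound on their derivatives. The solution $u=g$ is smooth and independent of time, with $u(0)=0$ and $\|u\|_{C^4}\le1$. The source is $f=-\frac12\sigma^2u''-bu'$.

The largest stencil radius in this class is $\sqrt h$. The truncated scheme of [11] has error $\mathcal O(h)$ on the whole class, see Remark 4.1.

**Theorem 3.1.** *Fix $T>0$ and $\kappa>0$. There are $c,C>0$ such that the following holds for all small $h$ and all $\Delta t\le h/2$.*

*a) If $\kappa<1/3$, every rule of depth at most $\kappa\sqrt h$ has $\mathcal E(h)\ge c\sqrt h$.*

*b) If $\kappa<1$, every linear rule of depth at most $\kappa\sqrt h$ has $\mathcal E(h)\ge c\sqrt h$.*

*c) If $\kappa>1$, some linear rule of depth at most $\kappa\sqrt h$ has $\mathcal E(h)\le Ch$.*

**Remark 3.1.** Parts a) and b) carry over to a half-space in any dimension, for rules that commute with tangential mesh translations. It suffices to take data that depend only on the normal coordinate. No bound on the tangential width of the rule is needed.

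Part c) follows from Proposition 4.1. For a) and b), we choose the coefficients so that a small error is stored at one node, presented to the rule, amplified by it, and stored again.

### 3.2 Steering the error

Put $N=h^{-1/2}$. We may take $R=\lfloor\kappa N\rfloor$, since a rule can ignore arguments. The error is stored at the node $r=R+2$. A constant $\varepsilon\in(0,\kappa)$, depending only on $\kappa$, is fixed below. We may assume $\mathcal E(h)\le1$, so all interior errors up to time $T$ are at most one.

Let $\chi$ be smooth and compactly supported with $\chi(x)=x$ on $[0,1]$. Let $\beta\in C_c^\infty(-1,1)$ satisfy $\beta(0)=\beta'(0)=0$ and $\beta''(0)=-2$. The solutions

$$u_p(x)=p\chi(x)+h^5\beta(x/h-r),\qquad|p|\le p_0:=\tfrac12\|\chi\|_{C^4}^{-1},$$

are admissible for small $h$. We prescribe $\sigma$ and $b$ at the space-time nodes, which is possible with smooth functions bounded by one. Unless stated otherwise, a node is *frozen*: it has $\sigma=b=0$, and its value does not change. Only nodes $j=\mathcal O(N)$ will be used, and there $u_p(x_j)=px_j$.

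Set $e_j=U_j-px_j$ at these nodes, at $j=0$ and at the ghost nodes. If node $j$ has $\sigma=0$ and $\pm b\ge0$, a time step is

$$e_j\leftarrow e_j+\lambda|b|(e_{j\pm1}-e_j). \tag{3.1}$$

If it has $b=0$ and $\sigma=s\sqrt h$ for an integer $s\le N$, a time step is

$$e_j\leftarrow e_j+\lambda\big(\tfrac12e_{j+s}+\tfrac12e_{j-s}-e_j\big)+\lambda s^2h^5\delta_{jr}. \tag{3.2}$$

A *round* consists of $\lceil8\lambda^{-1}\log(1/h)\rceil$ time steps, and lasts $\mathcal O(h\log(1/h))$. We write $\approx$ for equality up to $\mathcal O(h^7)$, and use five operations.

1. *Seed.* From exact initial data, one round of (3.2) at node $r$ with $s=1$ gives $e_r\ge h^5/2$. We never use (3.2) at node $r$ otherwise.
2. *Copy.* One round of (3.1) with $|b|=1$ brings $e_j$ within $2h^8$ of the error at a frozen neighbour. Hence $\mathcal O(N)$ successive copies preserve a value up to $\approx$.
3. *Partial copy.* Any value between $e_j$ and the error at a frozen neighbour, at distance more than $2h^8$ from the latter, can be reached exactly in one round. Reduce $|b|$ in the step that would pass this value, and then freeze the node.
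4. *Clear.* Copy zero down to node $r+1$, starting from a node beyond all those used so far. This gives $e_j\approx0$ for all $j>r$ in $\mathcal O(N)$ rounds.
5. *Reset.* After clearing, one round of (3.2) at node $R+1$ with $s=R+1$ gives $e_{R+1}\approx0$, since $e_0=0$.

The next proposition transfers a ghost error to node $r$ with almost no loss.

**Proposition 3.2.** *Let $1\le j\le R+1$ and $r\le s:=j+k\le N$. Let $H\ge h^5/2$ and $\omega\in\{-1,1\}$. Suppose that $e_i\approx0$ for $i=j$ and for $i>r$. Suppose also that $\omega e_{-k}\ge H$ whenever $e_j$ is replaced by a value in $[-H,H]$ and the other errors are unchanged. Then $|e_r|\ge(1-\varepsilon/4)H$ can be achieved in $\mathcal O(N)$ rounds.*

*Proof.* Let $L=\lceil16/\varepsilon\rceil$ and $j_l=-k+ls$ for $0\le l\le L+1$. Then $j_1=j$ and $j_2>r$. Run (3.2) with step $s$ at $j_1,\dots,j_L$, and freeze $j_1$ as soon as $\omega e_j\ge H$.

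Let $\delta=\mathcal O(h^7)$ bound the starting errors at $j_1,\dots,j_{L+1}$. We compare with the iteration

$$v_l\leftarrow(1-\lambda)v_l+\tfrac\lambda2(v_{l-1}+v_{l+1}),\qquad v_0=H,\quad v_{L+1}=-\delta,$$

started from $v_1=\dots=v_L=-\delta$. Its values stay in $[-\delta,H]$.

By induction in time, $\omega e_{j_l}\ge v_l$ for $1\le l\le L$. Indeed, while $j_1$ is active we have $-\delta\le\omega e_j<H$, and hence $\omega e_{-k}\ge v_0$. Once it is frozen, $\omega e_j\ge H\ge v_1$.

The vector $v$ converges to the linear profile, with Euclidean contraction factor $1-\lambda(1-\cos\frac\pi{L+1})$ per step. After $\mathcal O(1)$ rounds, therefore, $\omega e_{j_2}\ge(1-\varepsilon/8)H-\mathcal O(h^7)$. Copying from $j_2$ down to $r$ completes the proof. $\square$

Below, a *stage* of $\mathcal O(N)$ rounds turns $|e_r|\ge A\ge h^5/2$ into $|e_r|\ge(1+\varepsilon/2)A$. It ends by applying Proposition 3.2 with $H=(1+\varepsilon)A$. At most $\mathcal O(\log(1/h))$ stages are needed. Their total duration is $\mathcal O(\sqrt h\log^2(1/h))$, which is less than $T$ for small $h$.

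### 3.3 Non-linear rules

*Proof of Theorem 3.1 a).* Choose $\varepsilon$ with $(1-\kappa)/\kappa>2(1+\varepsilon)$, and let $k=\lfloor N\rfloor-R-1$. For small $h$,

$$k/(R+1)\ge2(1+\varepsilon). \tag{3.3}$$

Put $c=p_0\kappa/(1+2/\varepsilon)$ and suppose $\mathcal E(h)<c\sqrt h$. We start with $p=0$, the seed, and $A=h^5/2$.

Suppose that a run for $u_p$ has reached $|e_r|\ge A$, say $e_r\ge A$. The other sign is treated in the same way. Clear, and copy $e_r$ down to node $1$, so that $e_i\ge A-\mathcal O(h^7)$ for $1\le i\le R$. Then, for $i=1,\dots,R$ in turn, use a partial copy from node $i-1$ to set exactly

$$e_i=\frac{Ai}{R+1}.$$

This is possible because $A/(R+1)\gg h^7$. Finally, reset node $R+1$.

The rule now sees the values $U_i=p'x_i$, where $p'=p+A/((R+1)h)$. These are also the initial values for the solution $u_{p'}$. So the rule returns the same ghost value $\Gamma$ at node $-k$ in both situations. Its error is $\Gamma+pkh$ in the present run, and $\Gamma+p'kh$ at the start of a run for $u_{p'}$. By (3.3), these two numbers differ by at least $2(1+\varepsilon)A$. One of them therefore has modulus at least $H=(1+\varepsilon)A$.

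If it is the first, we continue the present run. Otherwise we start a new run for $u_{p'}$ at time zero. In either case Proposition 3.2 applies with $j=R+1$, a node that the rule does not read. This completes the stage, and we replace $A$ by $(1+\varepsilon/2)A$.

It remains to check that the slopes are admissible. A stage changes the slope by at most $A/(\kappa\sqrt h)$. The values of $A$ grow geometrically and satisfy $A\le\mathcal E(h)<c\sqrt h$. So all slopes have modulus at most $c(1+2/\varepsilon)/\kappa=p_0$. After $\mathcal O(\log(1/h))$ stages we reach $A\ge c\sqrt h$, a contradiction. $\square$

### 3.4 Linear rules

To reach the threshold $\kappa=1$ we need ghost nodes almost a full stencil radius away. These are seen only by nodes that the rule itself reads, so we pick one to which it gives little weight.

*Proof of Theorem 3.1 b).* Choose $\varepsilon\in(0,\kappa)$ with $(1+2\varepsilon)\kappa<1-\varepsilon$. Let $k=\lfloor(1-\varepsilon)N\rfloor$, and write $\Phi_k(U)=\sum_{i=1}^Rw_iU_i$. Let $j$ minimise $|w_j|$ over $1\le j\le\varepsilon N$, so that $r\le s:=j+k\le N$. With $w^\pm$ denoting positive and negative parts, define

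$$M=\max\Big\{\sum_{i\ne j}w_i^+,\ \sum_{i\ne j}w_i^-\Big\}.$$

The choice of $j$ gives $|w_j|\le2M/(\lfloor\varepsilon N\rfloor-1)=\mathcal O(M/N)$.

*Case 1: $M\le1+2\varepsilon$.* For the solution $u_{p_0}$, the initial ghost error is

$$H_0=p_0h\Big(k+\sum_iiw_i\Big)\ge p_0h\big(k-MR-\mathcal O(1)\big)\ge c_1\sqrt h,$$

with $c_1>0$ depending only on $\kappa$. Run (3.2) with step $s$ at node $j$ alone. The update is $e_j\leftarrow e_j+\lambda\big(\frac12(H_0+w_je_j)-e_j\big)$, with fixed point $H_0/(2-w_j)$. After one round, $e_j\ge H_0/3$, which proves the claim.

*Case 2: $M>1+2\varepsilon$.* Take $p=0$, so that $e=U$, and start with the seed. Let $J$ be the set of indices that contribute to the larger sum in the definition of $M$. At the start of a stage put $A=|e_r|$, and clear. We next arrange that

$$e_i\approx e_r\quad(i\in J),\qquad e_i\approx0\quad(i\notin J,\ 1\le i\le R). \tag{3.4}$$

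The value intended for node $i$ is loaded into node $R+1$ in round $2i$, by a copy from $r$ or by a reset. It is copied into node $l$ in round $2i+R+1-l$, for $l=R,R-1,\dots,i$. In each round the active nodes have the same parity, so every copy reads a frozen node. Later values never reach node $i$. Thus (3.4) holds after $2R+1$ rounds.

Let $H=(1+\varepsilon)A$. For a suitable sign $\omega$, and any value of $e_j$ in $[-H,H]$,

$$\omega e_{-k}\ge MA-\mathcal O(Mh^7)-\mathcal O(MA/N)=MA(1-o(1))\ge H .$$

Proposition 3.2 completes the stage. After $\mathcal O(\log(1/h))$ stages the error exceeds one, contrary to $\mathcal E(h)\le1$. $\square$

The rough coefficients in this proof can be realised as the optimal control of an HJB equation with uniformly smooth data.

**Corollary 3.3.** *Let $\kappa<1$ and $q\in\mathbb N$. Consider (1.1) on the half-line with $\psi=0$, $\mathcal A=[-1,1]^2$ and $(\sigma^\alpha,b^\alpha)=\alpha$. Let $h$ be small and $\Delta t\le h/2$, and take any linear rule of depth at most $\kappa\sqrt h$ that is exact for the function $x$. Then there is a smooth cost with $\sup_\alpha\|f^\alpha\|_{C^q}\le1$ for which the map $U^0\mapsto U^n$ has Lipschitz constant at least $h^{-q}$ in the maximum norm, for some $t_n\le T$.*

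*Proof.* Exactness gives $H_0=0$, so Case 2 holds. Repeat that argument with $f=0$, with an initial value $h^q$ at node $r$ in place of the seed, and with the exponents $5,7,8$ replaced by $q,q+2,q+3$. It yields a smooth, compactly supported policy $\alpha^*(t,x)$ under which the linear scheme amplifies this initial vector by at least $h^{-q}$.

Let $f^\alpha=\mu|\alpha-\alpha^*(t,x)|^2$, with $\mu>0$ small enough for the $C^q$ bound. Then $U=0$ solves (1.2). Since $L_h^\alpha[v]$ is linear in $v$ and Lipschitz in $\alpha$, for fixed $h$ we have

$$\inf_\alpha\{L_h^\alpha[v]+f^\alpha\}=L_h^{\alpha^*}[v]+\mathcal O(\|v\|_\infty^2).$$

So the derivative of $U^0\mapsto U^n$ at zero is the linear scheme with policy $\alpha^*$. $\square$

## 4 Sharpness of the depth

Let $\Omega$ be a half-space or a bounded $C^2$ domain, and let $|\sigma^\alpha_p|,|b^\alpha|\le1$. Fix $1<\kappa'<\kappa$. For a ghost node $z$, let $z_0$ be the nearest boundary point, and let $z_1$ be the point at distance $\kappa'\sqrt h$ from $z_0$ along the inward normal. Following the idea of [2], we extrapolate from this depth:

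$$U(z)=\psi(z_0)-\frac{|z-z_0|}{\kappa'\sqrt h}\big(\mathcal IU(z_1)-\psi(z_0)\big). \tag{4.1}$$

For small $h$, this rule reads only interior nodes within distance $\kappa\sqrt h$ of the boundary.

**Proposition 4.1.** *Let $\lambda\le1/(P+1)$ and let $h$ be small. Then the scheme (1.2), (4.1) is non-expansive in the maximum norm. Suppose, moreover, that the solution $u$ extends to a neighbourhood of $\bar\Omega$ with bounded derivatives up to order four in $x$ and order two in $t$. Then the error is at most $Ch$, where $C$ does not depend on the regularity of the coefficients.*

*Proof.* The ghost nodes in use satisfy $|z-z_0|\le\sqrt h+\sqrt d\,h$. So the factor in (4.1) is at most some $\mu<1$ independent of $h$. For each control, the update (1.2) is a convex combination of interior, boundary and ghost values, plus the source. This gives the first claim.

Let $E_n$ be the maximal interior error at time $t_n$. By Taylor's theorem, $u$ satisfies (4.1) up to $C_1h$, so the ghost errors are at most $\mu E_n+C_1h$. The consistency error of (1.2) is at most $C_2h$, uniformly in the control. Hence

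$$E_{n+1}\le\max\{E_n,\ \mu E_n+C_1h\}+C_2h\Delta t,$$

and induction gives $E_n\le C_1h/(1-\mu)+C_2ht_n$. $\square$

This proves Theorem 3.1 c). It also shows that the threshold in Corollary 3.3 is sharp.

**Remark 4.1.** The truncated scheme is of first order for the same solutions, by the classical maximum principle argument for boundary rows. Consider it on a half-line or a rectangle, with exact boundary values and under its own CFL condition [11, Proposition 2.4]. At a node with truncation, the consistency error is $\mathcal O(\sqrt h)$, and some boundary point has coefficient at least $1/(2h)$ [11, Corollary 2.3 and Remark 2.1]. The error vanishes at that point, so

$$E_{n+1}\le\max\Big\{E_n+Ch\Delta t,\ \Big(1-\frac{\Delta t}{2h}\Big)E_n+C\sqrt h\,\Delta t\Big\}.$$

Induction gives $E_n\le2Ch^{3/2}+Cht_n$.

## 5 Conclusions

We have proved two limits on replacing stencil truncation by extrapolation in explicit LISL schemes. For the rules of Definition 2.1 and the constant coefficient equations (2.1), either half an order is lost or the scheme diverges for some smooth solution. For rules of growing depth and the problems of Definition 3.1, the order stays at most $1/2$ until the depth is comparable with the stencil radius. For linear rules the threshold is exactly one radius. Beyond it, smooth solutions are approximated to first order without the stricter CFL condition of the truncated scheme.

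The borderline case $\kappa=1$ and the exact threshold for non-linear rules, which lies in $[1/3,1]$, remain open. We also make no claim that the error bounds of Theorem 3.1 a) and b) persist for uniformly Lipschitz coefficients, or that either barrier holds for implicit time stepping.
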